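# Estimating functional envelopes of finite or infinite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional envelope is the smallest reducing subspace of the predictor's covariance operator that contains the central subspace. The available convergence rate requires it to have finite dimension. We express the envelope projection, in any dimension, as a limit of resolvent integrals, and estimate it from as few as two noisy measurements per curve. We assume a random design, eighth moments, known smoothness $r>1/2$ and a known bound on the structural dimension. The estimator is then consistent for every envelope, with loss the mean squared error of the projected predictor. Suppose further that the eigenvalues are $O(k^{-\alpha})$, with $\alpha>1$, and that an identification margin at spectral level $s$ is at least of order $s^\mu$, with $\mu>2/(2r-1)$. Without knowing $\alpha$ or $\mu$, the estimator attains the rate $n^{-(\alpha-1)/\{2\alpha(1+\mu)\}}$ up to logarithmic factors. For cumulative slicing, $\alpha\ge r$ and a fixed number of measurements, this rate is minimax optimal and consistency in operator norm is impossible. When the eigenvalues on the envelope are bounded away from zero, we obtain the minimax rate without logarithmic loss, jointly in the sample size, the sampling frequency and the margin.

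*Keywords:* Envelope model, minimax rate, resolvent, sparse functional data, sufficient dimension reduction.

## 1. Introduction

Envelopes entered sufficient dimension reduction with Cook et al. [4], who reached the central subspace by repeatedly applying the predictor covariance to a seed matrix. The idea grew into a class of regression models [5] and was later identified as the population basis of partial least squares [3].

Zhang et al. [18] extended it to a functional predictor. Their main results, Theorems 3 and 4, bound the errors of the estimated projections onto the envelope and the central subspace by $O_p(n^{-1/2}h_n^{-1/2}+h_n^2)$, where $h_n$ is a bandwidth. At best this is $n^{-2/5}$. Their estimator retains $u$ singular functions of a Krylov matrix with $K$ blocks. The theory takes the envelope dimension $u$ and the termination index $K$ to be finite and known.

Finite dimension is a strong restriction, because it forces every index function to be orthogonal to all but finitely many eigenspaces. A linear slope with a Fourier eigenbasis and distinct eigenvalues already violates it [14]. The obstacle is also more than technical: in infinite dimension, a perturbation of size $\delta$ can limit the Krylov construction to an accuracy that is logarithmic in $\delta$ (Proposition 1).

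Our aim is to remove this restriction. We replace powers of the covariance by an integral of its resolvents (Theorem 1). Our main result, Theorem 2, is a risk bound for the resulting estimator that holds for envelopes of any dimension. It assumes smoothness, eighth moments, a random design and a bound on the structural dimension. It needs no gap between the eigenvalues inside and outside the envelope. Theorem 3 returns to finite dimension and, under our sampling conditions, sharpens the conclusions of [18]. Theorem 4 gives lower bounds.

Related work has other targets. Su et al. [9] developed envelopes for function-on-function regression. Wu et al. [14] allow an infinite-dimensional envelope and prove consistency for the regression operator. Rates are known for the central subspace [2, 17], for functional partial least squares [1], and for the slope function under discrete sampling [15]. Closest in technique, Yan and Yao [16] obtain minimax rates for eigenfunctions and leading principal subspaces from discrete data, under an eigenvalue gap condition. An envelope, however, is selected by the response and may split an eigenspace. We know of no earlier convergence rate for an infinite-dimensional envelope.

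As a motivating example, take a Gaussian linear model with covariance eigenvalues $j^{-\alpha}$. Let the slope have coefficients proportional to $j^{-\gamma}$, $\gamma\ge1$, on an unknown set of eigenfunctions and zero on the rest. The envelope is spanned by that set. If the covariance is twice continuously differentiable and $\gamma>2\alpha/3$, two measurements per curve recover the projected predictor with squared error $n^{-(\alpha-1)/(2\alpha+2\gamma)}$, up to logarithms. The lower bound shows that knowing the covariance would not improve this exponent. The paper is theoretical and contains no numerical study.

## 2. Functional envelope

### 2.1. Sufficient dimension reduction in functional data

Let $Y$ be a real response and $X$ a centered random element of $\mathcal H=L^2[0,1]$. Its covariance operator $\Sigma$ has eigenvalues $\theta_1\ge\theta_2\ge\cdots$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. We write $(a\otimes b)h=\langle b,h\rangle a$ and complexify spaces when needed.

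Fix a known map $g$ from $\mathbb R$ into a separable Hilbert space, with $\|g(y)\|\le1$, and put
$$B=\mathbb E\{X\otimes g(Y)\},\qquad \Lambda=BB^*.$$
We assume that $d=\operatorname{rank}\Lambda$ is finite and positive. Cumulative slicing [17, 19] corresponds to $g(y)=\mathbf 1(y\le\cdot)\in L^2(\nu)$. For any probability measure $\nu$ with full support, this $\Lambda$ has the same span as $\operatorname{var}\{\mathbb E(X\mid Y)\}$. The usual linearity and coverage conditions give
$$\operatorname{span}(\Lambda)=\Sigma\,\mathcal S_{Y|X},\tag{1}$$
where the central subspace $\mathcal S_{Y|X}$ is taken orthogonal to the null space of $\Sigma$. We use (1) only to interpret the envelope and to estimate $\mathcal S_{Y|X}$.

### 2.2. Envelopes of arbitrary dimension

**Definition 1.** *The envelope $\mathcal E$ is the smallest closed reducing subspace of $\Sigma$ that contains $\operatorname{span}(\Lambda)$. Its projection is denoted by $P$.*

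Under (1), this is the envelope of $\mathcal S_{Y|X}$ [18, Proposition 2]. If $\Sigma h=0$, then $B^*h=0$, so $\mathcal E$ is orthogonal to the null space of $\Sigma$. We choose each eigenfunction $\phi_k$ of $\Sigma$ in $\mathcal E$ or in $\mathcal E^\perp$.

For an estimator $\widehat P$ and an independent curve $X$, we use the loss
$$\mathcal L(\widehat P)=\mathbb E_X\|\widehat PX-PX\|^2=\|(\widehat P-P)\Sigma^{1/2}\|_2^2 .$$
It charges both for discarding material variation and for retaining immaterial variation. Under (1), it bounds $\mathbb E_X\langle\beta,X-\widehat PX\rangle^2$ for every unit vector $\beta\in\mathcal S_{Y|X}$.

Let $\psi_1,\psi_2,\ldots$ be the trigonometric basis of $\mathcal H$. The following example explains why we leave the Krylov construction.

**Proposition 1.** *Let $\Sigma=\sum_j j^{-\alpha}\psi_j\otimes\psi_j$ with $\alpha>1$. Let $\Lambda$ be a positive multiple of $v\otimes v$, where $\|v\|=1$ and $\langle v,\psi_j\rangle=0$ only for $j=1$. Put $\tilde v=v+\delta\psi_1$, with $0<\delta<1/2$. For any $K\ge u\ge1$, the projection $P_{K,u}$ onto $u$ leading left singular functions of $(\tilde v,\Sigma\tilde v,\ldots,\Sigma^{K-1}\tilde v)$ satisfies $\mathcal L(P_{K,u})\ge c_\alpha\{\log(1/\delta)\}^{1-\alpha}$, with $c_\alpha>0$.*

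### 2.3. A resolvent representation

**Definition 2.** *For $z>0$, let $H_z=(\Sigma-z)^2+\Lambda$. The margin of the envelope at level $s>0$ is*
$$\omega(s)=\inf\{\langle x,H_zx\rangle^{1/2}/z:\ z\ge s,\ x\in\mathcal E,\ \|x\|=1\}.$$

The margin is small when some direction in $\mathcal E$ is nearly an eigenfunction and nearly unrelated to the response. It is a relative version of the distance to uncontrollability [6], which quantifies the test of Hautus [7]. It does not involve the spectrum of $\Sigma$ on $\mathcal E^\perp$.

For $\lambda>0$ and $0<s<1$, write $\eta=\lambda\sqrt z$ and $\zeta=z+i\eta$, and define
$$G_z=(\Sigma-\zeta)^{-1},\qquad N_z=I-(I+G_z\Lambda G_z^*)^{-1},\qquad A_{s,\lambda}=\frac2\pi\int_s^{1/s}\eta^3\,G_z^{*2}N_zG_z^2\,dz.\tag{2}$$
Here $G_z^2$ localizes to eigenvalues near $z$, and $N_z$ keeps the directions there that are related to $Y$.

**Theorem 1.** *The margin is nondecreasing and $0<\omega(s)\le1$. For all $s$ and $\lambda$, $0\le A_{s,\lambda}\le P$. If $s\le s'\le1/2$ and $x\in\mathcal E$ lies in the spectral subspace of $\Sigma$ for $[2s',1/(2s')]$, then*
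$$\|(P-A_{s,\lambda})x\|^2\le\langle x,(P-A_{s,\lambda})x\rangle\le\frac{4\lambda^2}{\omega(s')^2}\langle x,\Sigma^{-1}x\rangle.\tag{3}$$
*Consequently, $A_{s,\lambda}\to P$ strongly as $s,\lambda\to0$.*

## 3. Estimation procedure and consistency

### 3.1. Estimation of $\Sigma$ and $\Lambda$

There are $2n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. We observe $Y_i$ and
$$(T_{ij},U_{ij}),\qquad U_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad j\in\{1,\ldots,m\},$$
where $m\ge2$ may depend on $n$.

Fix $r>1/2$ and an integer $q\ge r$. Let $\Pi=\Pi_J$ project onto the piecewise polynomials of degree at most $q$ on $J$ equal intervals, and put $\Pi^\perp=I-\Pi$. Let $b_t$ be the element of this space with $\langle b_t,h\rangle=(\Pi h)(t)$. Standard facts are that $\|b_t\|^2\le CJ$ and that $\|\Pi^\perp h\|\le CJ^{-r}\|h\|_{H^r}$ for the Sobolev norm. Our conditions involve a constant $R\ge1$.

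**C1.** The times are iid with an $R$-Lipschitz density $f$, and $1/R\le f\le R$. The errors are iid and centered. The times, the errors and the pairs $(X_i,Y_i)$ are mutually independent.

**C2.** $\sup_t\mathbb E|X(t)|^4\le R$ and $\mathbb E|\varepsilon_{ij}|^4\le R$. Condition **C2′** is the same with eighth moments.

**C3.** $\|\Pi_J^\perp\Sigma\|+\|\Pi_J^\perp B\|_2\le RJ^{-r}$ for all $J$.

The differentiability condition of [18] implies C3 with $r=2$ for cumulative slicing. Our sampling conditions are narrower than theirs: times within a subject are independent, the number of measurements is common, and moments are bounded uniformly in $t$.

Let $\widehat f$ be the histogram of the times of the last $n$ subjects, with $\lceil\sqrt{nm}\rceil$ equal bins. Put $w=1/\max\{\widehat f,1/(2R)\}$ and $\chi_{ij}=w(T_{ij})U_{ij}b_{T_{ij}}$. From the first $n$ subjects, form
$$\widehat\Sigma=\frac1n\sum_{i=1}^nZ_i,\qquad Z_i=\frac1{m(m-1)}\sum_{j\ne l}\chi_{ij}\otimes\chi_{il},\qquad \widehat B=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\chi_{ij}\otimes g(Y_i),$$
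and $\widehat\Lambda=\widehat B\widehat B^*$. Apart from the weights, $\widehat\Sigma$ is the estimator used in [16]. By Chernoff's bound, the truncation in $w$ is inactive with probability $1-O(e^{-c\sqrt n})$, so $R$ need not be known.

Write $D=\widehat\Sigma-\Sigma=D_0+D_1$ and $e=\widehat B-B=e_0+e_1$, where
$$D_0=\Pi\Sigma\Pi-\Sigma=-\Pi^\perp\Sigma-\Pi\Sigma\Pi^\perp,\qquad e_0=-\Pi^\perp B .$$

**Lemma 1.** *Let $L,L'$ be nonrandom bounded operators from $\mathcal H$ into Hilbert spaces, and put $\kappa(L)=\|L\|^2+\|L\Pi\|_2^2/m$. Under C1 and C2,*
$$\mathbb E\|Le_1\|_2^2\le C\kappa(L)/n,\qquad \mathbb E\|LD_1L'^*\|_2^2\le C\kappa(L)\kappa(L')/n.$$
*If also C2′ holds and $J\log n\le\sqrt n$, then $\mathbb E\|LD_1L^*\|^2\le Cn^{-1}\log n\,\|L\|^2\|L\Pi\|_2^2$. The constants depend only on $R$ and $q$.*

### 3.2. Estimating an envelope of arbitrary dimension

Let $p\ge d$ be known. Substitute $\widehat\Sigma$ and $\widehat\Lambda$ in (2), and multiply $\widehat N_z$ by $\min(1,\sqrt p/\|\widehat N_z\|_2)$ before integrating. Call the result $\widehat A_{s,\lambda}$. Its entrywise real part $\operatorname{Re}\widehat A_{s,\lambda}$ is real and symmetric. Define $\widehat P_{s,\lambda}$ as the projection onto the eigenfunctions of this operator with eigenvalues above $1/2$.

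In this subsection take $J=\lceil n^{1/(2r+1)}\rceil$ and
$$\ell=\log n,\qquad \epsilon_n=n^{-r/(2r+1)},\qquad s_0=\ell\epsilon_n,\qquad \tau(s)=\max(\ell/\sqrt n,\ \ell^2\epsilon_n^2/s).$$
Let $\widehat P_s=\widehat P_{s,\lambda}$ with $\lambda=\tau(s)/\sqrt s$.

We select $s$ by the method of Lepskii [8] from the grid $\mathcal I=\{2^ks_0:k\ge0\}\cap(0,\ell^{-2}]$. Let $\widehat\theta_k$ be the eigenvalues of $\widehat\Sigma$, and put
$$\widehat\Sigma_0=\widehat\Sigma\,\mathbf 1(\widehat\Sigma>s_0/4),\qquad \widehat\Psi(s)=s+\sum_{\widehat\theta_k>s_0/4}\min(\widehat\theta_k,s).$$
Let $\widehat s$ be the smallest $s\in\mathcal I$ such that
$$\|(\widehat P_s-\widehat P_{s'})\widehat\Sigma_0^{1/2}\|_2^2\le\ell^2\widehat\Psi(s')\quad\text{for all }s'\in\mathcal I\text{ with }s'\ge s,$$
and set $\widehat P=\widehat P_{\widehat s}$. The risk is described by
$$\Psi(s)=s+\sum_k\min(\theta_k,s).$$

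**Theorem 2.** *Assume C1, C2′, C3 and $d\le p$. There are constants $C$ and $n_0$, depending only on $(R,r,q,p)$, with the following property. If $n\ge n_0$, $s\in[s_0,1/(2R)]$ and*
$$s\,\omega(s)\ge\tau(s),\tag{4}$$
*then, for all $x>0$,*
$$\Pr\{\mathcal L(\widehat P_s)>x\Psi(s)\}\le C/x+C/\ell,\qquad \Pr\{\mathcal L(\widehat P)>C\ell^2\Psi(s)\}\le C\ell^{-1/2}.$$
*Moreover, $\mathcal L(\widehat P)\to0$ in probability for every fixed distribution satisfying C1, C2′, C3 and $d\le p$.*

Since $\omega$ is positive, (4) holds at each fixed level once $n$ is large. It is therefore not a further assumption on the distribution. It determines how far down the spectrum the bound reaches.

For $\alpha>1$ and $\mu\ge0$, let $\mathcal P(\alpha,\mu)$ be the class of distributions satisfying C1, C2′, C3, $d\le p$ and
$$\theta_k\le Rk^{-\alpha}\quad(k\ge1),\qquad \omega(s)\ge s^\mu/R\quad(0<s\le1).$$

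**Corollary 1.** *Let $s_n=R\max\{(\ell/\sqrt n)^{1/(1+\mu)},(\ell\epsilon_n)^{2/(2+\mu)}\}$. Uniformly over $\mathcal P(\alpha,\mu)$,*
$$\mathcal L(\widehat P_{s_n})=O_p(s_n^{1-1/\alpha}),\qquad \mathcal L(\widehat P)=O_p(\ell^2s_n^{1-1/\alpha}).$$
*If $\mu>2/(2r-1)$, then*
$$s_n^{1-1/\alpha}\asymp\{(\log n)^2/n\}^{(\alpha-1)/\{2\alpha(1+\mu)\}}.$$

**Remark 1.** (Resolution of the spectrum) In the last case, (4) resolves the spectrum at the nearly parametric scale $\ell/\sqrt n$. This is much finer than $\epsilon_n$, the scale of the available bound on $\|\widehat\Sigma-\Sigma\|$. To reach it we weight $D$ on both sides by square roots of the resolvent, a device developed for eigenprojections by Wahl [12]. We average the weighted error over $z$, which removes the need for an eigenvalue gap.

### 3.3. Finite-dimensional envelopes and the central subspace

Now take $J=\lceil(nm)^{1/(2r+1)}\rceil$ and omit the rescaling of $\widehat N_z$, so that no bound on $d$ is needed.

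Let $s_1$ be the largest power of two not exceeding $1/\log n$. Let $\tilde s$ be the largest $s\in\{s_1,2s_1,\ldots,1/2\}$ with $\|\widehat A_{s,\sqrt s}-\widehat A_{s_1,\sqrt{s_1}}\|\le1/4$, and set $\widetilde P=\widehat P_{\tilde s,\sqrt{\tilde s}}$. Let $\widetilde P_{\mathcal S}$ project onto the left singular functions of $(\widetilde P\widehat\Sigma\widetilde P)^\dagger\widehat B$ whose singular values exceed $1/\log n$. This last step is the refinement of [18], with a threshold in place of a known dimension.

To allow weak identification, let $\mathcal Q(\omega_n)$ be the class of distributions satisfying C1, C2 and C3 for which $\omega\{1/(2R)\}\ge\omega_n$ and all eigenvalues of $\Sigma$ on $\mathcal E$ are at least $1/R$.

**Theorem 3.** *(i) Fix a distribution satisfying C1 and C2, with $\dim\mathcal E<\infty$ and $\|\Pi_J^\perp P\|=O(J^{-r})$. Then*
$$\|\widetilde P-P\|_2=O_p\{n^{-1/2}+(nm)^{-r/(2r+1)}\}.$$
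*Under (1), the same rate holds for $\|\widetilde P_{\mathcal S}-P_{\mathcal S}\|_2$, where $P_{\mathcal S}$ projects onto $\mathcal S_{Y|X}$.*

*(ii) Suppose $\sqrt n\,\omega_n\to\infty$, and take $s=1/(2R)$ and $\lambda=\omega_n/(4\sqrt R)$. Uniformly over $\mathcal Q(\omega_n)$,*
$$\|\widehat P_{s,\lambda}-P\|_2=O_p\Big\{\frac1{\sqrt n\,\omega_n}+(nm)^{-r/(2r+1)}\Big\}.$$

Part (i) requires no knowledge of $u$, $d$ or $K$, and no smoothness outside the envelope. For $r=2$ and fixed $m$, it gives the best rate in [18]. It is faster when $m\to\infty$, and parametric once $m\gtrsim n^{1/4}$. The same transition is known for a fixed eigenfunction [16].

In part (ii), the margin does not multiply the nonparametric term. For $r=2$ and fixed $m$, the envelope can thus be recovered when $\omega_n\gg n^{-1/2}$. Dividing the estimation error of the inputs by the margin would require $\omega_n\gg n^{-2/5}$.

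### 3.4. Optimality

In this subsection, assume $g_1=\|\mathbb E\{Y_0g(Y_0)\}\|>0$ for a standard normal $Y_0$. This holds for cumulative slicing. Take $R$ large enough, depending on $g$, $r$, $q$ and, where relevant, $\alpha$ and $\mu$. Infima are over all estimators.

**Theorem 4.** *Let $\alpha>1$, $\alpha\ge r$ and $\alpha\mu\ge1$, and let $m$ be fixed.*

*(i) For some $c>0$,*
$$\liminf_n\ \inf_{\check P}\sup_{\mathcal P(\alpha,\mu)}\Pr\big[\mathcal L(\check P)\ge c\,n^{-(\alpha-1)/\{2\alpha(1+\mu)\}}\big]>0.$$

*(ii) For every sequence of estimators $\check P$, there is a fixed distribution in $\mathcal P(\alpha,\mu)$ under which $\|\check P-P\|$ does not tend to zero in probability.*

*(iii) Now let $m\ge2$ be any sequence. There is $c>0$ such that, whenever $0<\omega_n\le c$,*
$$\liminf_n\ \inf_{\check P}\sup_{\mathcal Q(\omega_n)}\Pr\Big[\|\check P-P\|_2\ge c\min\Big(1,\frac1{\sqrt n\,\omega_n}\Big)+c(nm)^{-r/(2r+1)}\Big]>0.$$

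Condition C3 already forces $\theta_k=O(k^{-r})$, so $\alpha\ge r$ is the natural range. In that range, $\mu>2/(2r-1)$ implies $\alpha\mu>1$. Part (i) then matches Corollary 1 up to logarithms. Part (ii) shows that the norm convergence in [18] cannot extend to infinite dimension, so a weaker loss is necessary. Part (iii) matches Theorem 3(ii) up to constants.

**Remark 2.** (What remains open) For infinite-dimensional envelopes, we do not determine the optimal logarithmic factor. Nor do we determine the minimax rate when $\mu\le2/(2r-1)$ or $m$ diverges, although Corollary 1 remains a valid upper bound there. The smoothness $r$ is treated as known throughout.

## Appendix

The letters $C,c$ denote positive constants. Under C2, $\operatorname{tr}\Sigma\le R$. We often drop the subscripts $z,s,\lambda$.

**Proof of Proposition 1.** Here $\mathcal E=\psi_1^\perp$, $\Sigma^k\tilde v=\delta\psi_1+\Sigma^kv$ and $\|\Sigma^kv\|\le2^{-k}$. Replace the columns with $k\ge u-1$ by $\delta\psi_1$. The new matrix has rank at most $u$ and lies within $2^{2-u}$ of the Krylov matrix. Hence the $(u+1)$th singular value of the Krylov matrix is at most $2^{2-u}$. Applying $I-P_{K,u}$ to the column $k=u-1$ gives $\delta\|(I-P_{K,u})\psi_1\|\le2^{3-u}$.

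If $2^{4-u}\le\delta$, it follows that $\mathcal L(P_{K,u})\ge\|P_{K,u}\psi_1\|^2\ge3/4$. Otherwise $u<4+\log_2(1/\delta)$, and
$$\mathcal L(P_{K,u})\ge\sum_{j\ge2}j^{-\alpha}(1-\|P_{K,u}\psi_j\|^2)\ge\sum_{j>u+1}j^{-\alpha}\ge cu^{1-\alpha}.\qquad\square$$

**Proof of Theorem 1.** Monotonicity is clear, and letting $z\to\infty$ gives $\omega\le1$.

Suppose $\omega(s)=0$, and take a minimizing sequence $(z_k,x_k)$. Then $z_k$ is bounded, $(\Sigma-z_k)x_k\to0$ and $B^*x_k\to0$. Since $\Sigma$ is compact and $z_k\ge s$, a subsequence of $x_k$ converges to a unit eigenfunction $x\in\mathcal E$ with $B^*x=0$. But then $x^\perp$ reduces $\Sigma$ and contains $\operatorname{span}(\Lambda)$, so it contains $\mathcal E$. This is a contradiction.

Next we use the classical Cauchy–Schlömilch substitution. For $\theta>0$, put $y=(z-\theta)/\eta$, so that $dy=(1+\theta/z)\,dz/(2\eta)$. The map $z\mapsto\theta^2/z$ reverses the sign of $y$ and turns $dz/\eta$ into $(\theta/z)\,dz/\eta$. Thus, for every even nonnegative $\varphi$,
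$$\int_0^\infty\varphi(y)\frac{dz}\eta=\int_0^\infty\varphi(y)\frac\theta z\frac{dz}\eta=\int_{\mathbb R}\varphi(y)\,dy.\tag{5}$$
Take $\varphi(y)=2/\{\pi(1+y^2)^2\}$. Then $\int\varphi=\int y^2\varphi=1$ and $\varphi(y)/\eta=(2/\pi)\eta^3|\theta-\zeta|^{-4}$. For $\theta\le0$, the integral of the last expression is at most one, by $|\theta-\zeta|\ge||\theta|-\zeta|$ and Fatou's lemma at zero.

Define
$$\mathcal Ux=\{(2\eta^3/\pi)^{1/2}G_z^2x\}_{z\in[s,1/s]}\in L^2([s,1/s];\mathcal H).$$
By (5), both $\mathcal U$ and $z^{-1/2}\mathcal U\Sigma^{1/2}$ are contractions. The operator $\widehat{\mathcal U}$ built from $\widehat\Sigma$ is also a contraction. We have $A=\mathcal U^*N\mathcal U$, where $0\le N_z\le P$ and $G_z$ commutes with $P$. Hence $0\le A\le P$, which also gives the first inequality in (3).

Since $A_{s,\lambda}\ge A_{s',\lambda}$, it suffices to prove the second inequality for $s=s'$. Direct inversion gives $G^*(I-N)G=(H_z+\eta^2)^{-1}$. On $\mathcal E$ this is at most $\{\omega(s)z\}^{-2}$ when $z\ge s$. Therefore $P-A$ is bounded on $\mathcal E$ by the function of $\Sigma$ whose value at $\theta$ is
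$$\int_{z\notin[s,1/s]}\varphi(y)\frac{dz}\eta+\frac{2\lambda^2}{\pi\omega(s)^2\theta}\int_s^{1/s}\frac1{1+y^2}\frac\theta z\frac{dz}\eta.$$
By (5), the second term is at most $2\lambda^2/\{\omega(s)^2\theta\}$. If $2s\le\theta\le1/(2s)$, then $y^2\ge\theta/(2\lambda^2)$ in the first integral, which is therefore at most $2\lambda^2/\theta$. This proves (3). As $s'$ varies, the vectors covered by (3) are dense in $\mathcal E$, and strong convergence follows. $\square$

**Proof of Lemma 1.** Since $D_1=\Pi D_1\Pi$ and $e_1=\Pi e_1$, we may assume $L=L\Pi$ and $L'=L'\Pi$. Then $\int\|Lb_t\|^2dt=\|L\|_2^2$ and $\kappa(L)\le2\|L\|_2^2$.

*Conditional means.* Let $\xi=wf-1$, a bounded function that we also view as a multiplication operator. Let $\bar f=\mathbb E\widehat f$. Whether or not the truncation is active,
$$|\xi-(f-\widehat f)/f|\le C(\widehat f-f)^2 .$$
The Lipschitz condition gives $|\bar f-f|\le C(nm)^{-1/2}$. The binomial fourth moment gives $\mathbb E(\widehat f-\bar f)^4\le C/(nm)$. Thus $\xi=(\bar f-\widehat f)/f+\xi_2$, with $\sup_t\mathbb E\xi_2(t)^2\le C/(nm)$.

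Let $h\in\mathcal H$, and let $X$ be independent of $w$. Given $X$, the variable $\langle hX/f,\widehat f-\bar f\rangle$ is a centered average of $nm$ iid terms. Each term is the bin average of $hX/f$ at a random time, and so has second moment at most $C\|hX\|^2$. Treating $\xi_2$ by the Cauchy–Schwarz inequality, we obtain $\mathbb E|\langle h,\xi X\rangle|^2\le C\|h\|^2/(nm)$. Summing over the rows of $L$ gives
$$\mathbb E\|L\xi\Sigma^{1/2}\|_2^2=\mathbb E\|L\xi X\|^2\le C\|L\|_2^2/(nm).$$
Now $\mathbb E(e_1\mid w)=\Pi\xi B$ and $\mathbb E(D_1\mid w)=\Pi\{\xi\Sigma(1+\xi)+\Sigma\xi\}\Pi$. These conditional means therefore satisfy all three claimed bounds.

*Conditional variances.* We now condition on $w$. Given a subject's curve, its $\chi_{ij}$ are iid with mean $\Pi(1+\xi)X$. If $\bar\chi$ averages at least $m/3$ of them, then
$$\mathbb E(\|L\bar\chi\|^2\mid X)\le C\|L\|^2\|X\|^2+\frac Cm\int\{1+X(t)^2\}\|Lb_t\|^2dt.$$
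By Minkowski's inequality, the right side has $L^2$ norm at most $C\kappa(L)$. This proves the bound for $e_1$.

The operator $Z_i$ is the average of $\bar\chi\otimes\bar\chi'$ over all splits of the measurements into groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. The two groups are independent given $X$. The Jensen and Cauchy–Schwarz inequalities give
$$\mathbb E\|LZ_iL'^*\|_2^2\le C\kappa(L)\kappa(L'),\tag{6}$$
which proves the second bound.

For the third bound we use [10, Theorem I]. It states that independent centered Hermitian $k\times k$ matrices $S_i$ satisfy
$$\mathbb E\Big\|\sum_iS_i\Big\|^2\le C\log(2k)\Big\|\sum_i\mathbb ES_i^2\Big\|+C\log^2(2k)\,\mathbb E\max_i\|S_i\|^2.$$
Take $S_i=n^{-1}L(Z_i-\mathbb EZ_i)L^*$, for which $k\le CJ$. Applying (6) with $L'=x^*L$, for unit vectors $x$, gives $\|\sum_i\mathbb ES_i^2\|\le C\|L\|^2\|L\|_2^2/n$. Under C2′,
$$\mathbb E\|LZ_iL^*\|^4\le C\Big(\int\|Lb_t\|^4dt\Big)^2\le C(J\|L\|^2\|L\|_2^2)^2.$$
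Hence $\mathbb E\max_i\|S_i\|^2\le Cn^{-3/2}J\|L\|^2\|L\|_2^2$. The condition $J\log n\le\sqrt n$ completes the proof. $\square$

The next lemma is deterministic. Put $F=GB$, $M=(I+F^*F)^{-1/2}$ and $V=FM$. Then $N=VV^*$, $V=PV$, $\|V\|\le1$ and $\operatorname{rank}V\le d$.

**Lemma 2.** *With or without the rescaling of $\widehat N$, the following hold.*

*(a) $\|\widehat N-N\|_2\le\sqrt2\,\|\widehat G(eM-DV)\|_2$.*

*(b) For $a\in\{0,1/2\}$, $\|(\widehat A-A)\Sigma^a\|_2^2\le C\int_s^{1/s}\Delta_z^2\,dz/\eta$, where*
$$\Delta_z=\eta^2\|(\widehat N-N)\widehat G^2(\Sigma+z)^a\|_2+\eta^2\|N(\widehat G^2-G^2)(\Sigma+z)^a\|_2.$$

*(c) For real $x$ in $\mathcal E$ or in $\mathcal E^\perp$, $\|(\widehat P_{s,\lambda}-P)x\|\le2\|(\widehat A-P)x\|$. If $\dim\mathcal E<\infty$ and $\|A-P\|\le1/3$, then $\|\widehat P_{s,\lambda}-P\|_2\le6\|\widehat A-A\|_2$.*

*Proof.* (a) The rescaling is the metric projection onto a Hilbert–Schmidt ball containing $N$, so we may ignore it. The map $\Gamma y=(Vy,My)$ is an isometry onto the graph $\{(Fy,y)\}$, and $N$ is a diagonal block of $\Gamma\Gamma^*$. Define $\widehat\Gamma$ in the same way.

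The operator $O=\widehat\Gamma^*\Gamma=\widehat M(I+\widehat F^*F)M$ differs from the identity by a trace class operator. Hence $\operatorname{tr}(I-O^*O)=\operatorname{tr}(I-OO^*)$, and
$$\|\widehat\Gamma\widehat\Gamma^*-\Gamma\Gamma^*\|_2^2=\operatorname{tr}(I-O^*O)+\operatorname{tr}(I-OO^*)=2\|(I-\widehat\Gamma\widehat\Gamma^*)\Gamma\|_2^2.$$
Since $(\widehat FMy,My)$ lies in the graph of $\widehat F$, the last norm is at most $\|(\widehat F-F)M\|_2$. Finally, $\widehat F-F=\widehat G(e-DF)$.

(b) Write
$$\widehat A-A=\widehat{\mathcal U}^*(\widehat N-N)\widehat{\mathcal U}+\widehat{\mathcal U}^*N(\widehat{\mathcal U}-\mathcal U)+(\widehat{\mathcal U}-\mathcal U)^*N\mathcal U,$$
and multiply on the right by $\Sigma^a$. In the first two terms, discard the contraction $\widehat{\mathcal U}^*$. The third term is $\{z^aN(\widehat{\mathcal U}-\mathcal U)\}^*(z^{-a}\mathcal U\Sigma^a)$, whose last factor is a contraction. Both $\Sigma^{2a}$ and $z^{2a}I$ are at most $(\Sigma+z)^{2a}$, which gives the claim.

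(c) For $c>1/2$, the spectral theorem gives
$$\|(I-\widehat P_{s,\lambda})x\|\le\frac{\|(\operatorname{Re}\widehat A-c)x\|}{c-1/2},\qquad \|\widehat P_{s,\lambda}x\|\le2\|(\operatorname{Re}\widehat A)x\|.$$
Taking $c=1$ proves the first claim. For the second, sum the squared inequalities over a real eigenbasis of $\operatorname{Re}A$. Its eigenvalues are at least $2/3$ on $\mathcal E$ and zero on $\mathcal E^\perp$. $\square$

**Proof of Theorem 2.** Let $\mathcal A=\{\|D\|\le s_0/8\}$. Lemma 1 and C3 give $\mathbb E\|D\|^2\le C\ell\epsilon_n^2$, so $\Pr(\mathcal A^c)\le C/\ell$. Fix $s\in[s_0,1/(2R)]$ and write $\tau=\tau(s)$. Then $\tau\le s$, and $\tau\le\eta\le z$ for $z\ge s$.

*Step 1: the weighted error.* Put
$$W=\{(\Sigma-z)^2+\eta^2\}^{-1/4},\qquad \rho_z=\frac2z+\sum_{\theta_k>s/2}\frac1{|\theta_k-\zeta|},$$
$$\delta_z=\|WDW\|+\|W\|(\|We\|_2+\|WDV\|_2).$$
Note that $\|W\|^2=\|G\|\le\min(\rho_z,1/\eta)$. We claim that
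$$\mathbb E\delta_z^2\le C\ell\|G\|(\rho_z/n+\epsilon_n^2/z).\tag{7}$$

Let $S_z=\mathbf 1(\Sigma>z/2)$. Since $\|W(I-S_z)\|^2\le2/z$, we have $\|W\Pi\|_2^2\le\rho_z+CJ/z$. Also $J/n\le2\epsilon_n^2$ and $\kappa(V^*)\le1+p$. Lemma 1 with $L=W\Pi$ therefore gives (7) for the contributions of $D_1$ and $e_1$.

For the nonrandom contributions, C3 gives $\|\Pi^\perp S_z\|\le C\epsilon_n/z$. Moreover, $\epsilon_n^2\|W\|^2\le\epsilon_n^2/\tau\le z$. Hence
$$\|\Pi^\perp W\|\le C\epsilon_n\|W\|/z+\sqrt{2/z}\le C/\sqrt z.$$
The identity $\zeta V=\Sigma V-BM$ gives $\|\Pi^\perp V\|_2\le C\epsilon_n/z$. Inserting these bounds in the formulas for $D_0$ and $e_0$ yields
$$\|WD_0W\|\le C\|W\|\frac{\epsilon_n}{\sqrt z},\qquad \|We_0\|_2+\|WD_0V\|_2\le C\frac{\epsilon_n}{\sqrt z}+C\|W\|\frac{\epsilon_n^2}z\le C\frac{\epsilon_n}{\sqrt z}.$$
This proves (7).

*Step 2: the integrand.* Take $a=1/2$ in Lemma 2(b), and put $\Omega=(\Sigma+z)^{1/2}$. We show that $\Delta_z\le C\sqrt z\,\delta_z$ on $\mathcal A$.

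Writing $\Sigma+z=(\widehat\Sigma-z)+2z-D$ gives
$$\|\widehat G\Omega\|^2\le\frac1{2\eta}+\frac{3z}{\eta^2}\le\frac{4z}{\eta^2},$$
and the same bound holds for $G$. Since $\|N\|_2,\|\widehat N\|_2\le\sqrt p$, it follows that $\Delta_z\le C\sqrt z$. This settles the case $\delta_z>1/2$.

Suppose $\delta_z\le1/2$. Write $G=WQW$, with $Q$ unitary. Then
$$\widehat G=W(Q^*+WDW)^{-1}W.$$
The middle factor has norm at most $2$ and lies within $2\delta_z$ of $Q$. By Lemma 2(a), $\|\widehat N-N\|_2\le C\delta_z$. Also $\|W\Omega\|^2\le3z/\eta$, so
$$\eta\|\widehat G-G\|\le2\delta_z,\qquad \eta\|(\widehat G-G)\Omega\|\le C\sqrt z\,\delta_z.$$
The identity $\widehat G^2-G^2=(\widehat G-G)\widehat G+G(\widehat G-G)$ now gives the claim.

*Step 3: integration.* Since $z/\eta^2=s/\tau^2$, (7) and the definition of $\tau$ imply
$$\frac z\eta\,\mathbb E\delta_z^2\le C\ell\rho_z\Big(\frac s{n\tau^2}+\frac{\epsilon_n^2}\tau\Big)\le\frac{Cs\rho_z}\ell.$$
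Each summand of $\rho_z$ has integral at most $C\ell$ over $[s,1/s]$, because $\eta\ge n^{-1/2}$ and $1/s\le\sqrt n$. Therefore
$$\mathbb E\{\mathbf 1_{\mathcal A}\|(\widehat A-A)\Sigma^{1/2}\|_2^2\}\le Cs\,(1+\#\{k:\theta_k>s/2\}).\tag{8}$$
Condition (4) has not been used so far.

*Step 4: a fixed level.* Let $\Sigma_0=\Sigma\,\mathbf 1(\Sigma>s_0/2)$. Define $\mathcal L_0$ and $\Psi_0$ as $\mathcal L$ and $\Psi$, with $\Sigma_0$ in place of $\Sigma$. Under (4), $\lambda^2/\omega(s)^2\le s$. Thus (3) gives
$$\theta_k\|(P-A)\phi_k\|^2\le\min(\theta_k,4s)$$
for every $k$. Together with (8) and Lemma 2(c), this yields
$$\mathbb E\{\mathbf 1_{\mathcal A}\mathcal L_0(\widehat P_s)\}\le C\Psi_0(s).\tag{9}$$
For any projection, $\mathcal L\le\mathcal L_0+\Psi(s_0)$. Markov's inequality proves the first assertion.

*Step 5: the selected level.* If $s>\ell^{-2}/2$, the second assertion follows from $\mathcal L(\widehat P)\le R$. Otherwise, let $\bar s\in\mathcal I\cap[s,2s)$. By monotonicity, (4) holds at all $s'\ge\bar s$. The grid has at most $C\ell$ points. By (9), with probability at least $1-C\ell^{-1/2}$, the event $\mathcal A$ holds and
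$$\mathcal L_0(\widehat P_{s'})\le\ell^{3/2}\Psi_0(s')\quad\text{for all }s'\in\mathcal I\text{ with }s'\ge\bar s.$$
We work on this event.

Weyl's inequality gives $\Psi_0/2\le\widehat\Psi\le2\Psi$ and $\operatorname{rank}\Sigma_0\le\operatorname{rank}\widehat\Sigma_0$. Also $\|\widehat\Sigma_0-\Sigma_0\|\le s_0$. The trace norm of $\widehat\Sigma_0-\Sigma_0$ is thus at most $2s_0\operatorname{rank}\widehat\Sigma_0\le8\widehat\Psi(s_0)$. For a difference of two projections, exchanging the weights $\Sigma_0$ and $\widehat\Sigma_0$ changes the squared norm by at most this amount. Hence, for grid points $s'\ge\bar s$ and large $n$,
$$\|(\widehat P_{\bar s}-\widehat P_{s'})\widehat\Sigma_0^{1/2}\|_2^2\le(8\ell^{3/2}+8)\widehat\Psi(s')\le\ell^2\widehat\Psi(s').$$
So $\widehat s\le\bar s$. The selection rule then gives $\|(\widehat P-\widehat P_{\bar s})\Sigma_0^{1/2}\|_2^2\le(\ell^2+8)\widehat\Psi(\bar s)$. The triangle inequality and $\Psi(\bar s)\le2\Psi(s)$ prove the second assertion.

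*Step 6: consistency.* Summing (8) over the geometric grid $\mathcal I$ gives at most $C\Psi(\ell^{-2})$. This tends to zero because $\Sigma$ has finite trace. On the grid, $\lambda^2\le s\le\ell^{-2}$. For fixed $s'\le1/(2R)$ and large $n$, (3) therefore gives
$$\max_{s\in\mathcal I}\|(P-A)\Sigma^{1/2}\|_2^2\le\sum_k\min\{\theta_k,\ 2s'+4\ell^{-2}/\omega(s')^2\}.$$
Let $n\to\infty$ and then $s'\to0$. By Lemma 2(c), $\max_{s\in\mathcal I}\mathcal L(\widehat P_s)\to0$ in probability. $\square$

**Proof of Corollary 1.** We have $s_0\le s_n\to0$ and $s_n^{1+\mu}/R\ge\tau(s_n)$, so (4) holds. The eigenvalue bound gives $\Psi(s)\le Cs^{1-1/\alpha}$. The first term in $s_n$ dominates when
$$\frac1{2(1+\mu)}<\frac{2r}{(2r+1)(2+\mu)},$$
which is equivalent to $\mu>2/(2r-1)$. $\square$

**Proof of Theorem 3.** Put $\epsilon=n^{-1/2}+(nm)^{-r/(2r+1)}$. Since $r>1/2$, we have $\epsilon^2=O(n^{-1/2})$. Lemma 1 also gives $\|D_1\|_2=O_p\{(1+J/m)/\sqrt n\}=o_p(1)$.

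Take $a=0$ in Lemma 2(b). We have $N=NP$ and $\widehat G^2-G^2=-GD\widehat G^2-G^2D\widehat G$. Since $P$ commutes with $G$ and $\widehat G$ is normal, Lemma 2(a) gives
$$\Delta_z\le C\eta^2(\|G\|+\|\widehat G\|)^2(\|\widehat Ge\|_2+\|\widehat GDP\|_2).\tag{10}$$

(i) Let $\Xi=\|e\|_2+\|DP\|_2$. The identities $e_0=-\Pi^\perp PB$ and $D_0P=-\Pi^\perp P\Sigma P-\Pi\Sigma\Pi^\perp P$, together with Lemma 1, give $\Xi=O_p(\epsilon)$. By (10), $\Delta_z\le C\Xi/\eta$. For every $s$, therefore,
$$\|\widehat A_{s,\sqrt s}-A_{s,\sqrt s}\|_2\le C\Xi/s.$$
This is $o_p(1)$ uniformly over $s\ge s_1$.

Since $\mathcal E$ has finite dimension, (3) gives $\|A_{s,\sqrt s}-P\|\to0$ as $s\to0$. Fix a power of two $s_2\le1/2$ at which this norm is at most $1/8$. With probability tending to one, $\tilde s\ge s_2$ and $\|A_{\tilde s,\sqrt{\tilde s}}-P\|\le1/3$. Lemma 2(c) then gives $\|\widetilde P-P\|_2\le C\Xi/s_2$.

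For the central subspace, note that
$$\|\widetilde PD\widetilde P\|\le\|DP\|+\|D\|\|\widetilde P-P\|=O_p(\epsilon).$$
Thus $\widetilde P\widehat\Sigma\widetilde P=P\Sigma P+O_p(\epsilon)$, and the two operators have equal rank with probability tending to one. The Moore–Penrose inverse is locally Lipschitz at fixed rank, so
$$(\widetilde P\widehat\Sigma\widetilde P)^\dagger\widehat B=(P\Sigma P)^\dagger B+O_p(\epsilon).$$
Under (1), the operator on the right has range $\mathcal S_{Y|X}$. The threshold therefore selects $d$ singular functions with probability tending to one. Wedin's theorem [13] bounds the error of their projection by a fixed multiple of the perturbation, which proves the claim.

(ii) By (3), $\|A-P\|\le1/4$. On the interval of integration, $\eta\asymp\omega_n$. Let $S=\mathbf 1(\Sigma>s/2)$. It has bounded rank, $P\le S$, and $\|\Pi^\perp S\|\le CJ^{-r}$.

In both $SD_0S$ and $Se_0$, the projection $\Pi^\perp$ acts on two smooth factors. Their norms are therefore $O(J^{-2r})=O(n^{-1/2})$. With Lemma 1, we obtain $\|D\|=o_p(1)$ and
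$$a_1:=\|SDS\|_2+\|Se\|_2=O_p(n^{-1/2}),\qquad a_2:=\|DS\|_2+\|e\|_2=O_p(\epsilon).$$

For $y=\widehat Gx$, write $y_1=Sy$ and $y_2=y-y_1$. Projecting the equation $(\Sigma-\zeta)y=x-Dy$ gives
$$(s/2)\|y_2\|\le\|x\|+a_2\|y_1\|+\|D\|\|y_2\|,\qquad \|y_1\|\le\|G\|(\|Sx\|+a_1\|y_1\|+a_2\|y_2\|).$$
Since $\|G\|(a_1+a_2^2)=o_p(1)$ uniformly in $z$, we can solve these inequalities. With probability tending to one, for all $z\in[s,1/s]$ and all $x$,
$$\|\widehat Gx\|\le C\|G\|(\|Sx\|+a_2\|x\|)+C\|x\|.$$
In particular $\|\widehat G\|\le C\|G\|$, because $\|G\|\ge1/|\zeta|\ge c$. Applying the display to the columns of $e$ and $DP$ turns (10) into
$$\Delta_z\le C\eta^2\|G\|^2\{(a_1+a_2^2)/\omega_n+a_2\}.$$
Finally, $\|G\|^4\le(2/s)^4+\sum_{\theta_k>s/2}|\theta_k-\zeta|^{-4}$, so (5) gives $\int_s^{1/s}\eta^3\|G\|^4dz\le C$. Lemma 2(b) and (c) complete the proof. $\square$

**Proof of Theorem 4.** We use three standard facts [11, Lemma 2.9, Theorems 2.2 and 2.5].

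- For $k\ge8$, a $k$-dimensional binary cube contains more than $2^{k/8}$ points at mutual Hamming distance at least $k/8$.
- Suppose the corresponding targets are $2\delta$-separated and the Kullback–Leibler divergences between the data laws are at most $k/200$. Then the maximal probability of an error of at least $\delta$ is bounded away from zero, uniformly over estimators, as $k\to\infty$.
- The same conclusion holds for two $2\delta$-separated hypotheses with bounded divergence.

In all constructions, the times are uniform, the errors are standard normal, and $X$ is Gaussian with $\|\Sigma\|\le1$. We take $Y=\langle\beta,X\rangle+\varepsilon_Y$, where $\|\beta\|\le1/2$ and the independent normal error makes $\operatorname{var}Y=1$. Then (1) holds and $\Lambda=g_1^2v\otimes v$, with $v=\Sigma\beta$.

For a unit vector $x\in\mathcal E$, write $h^2=\langle x,H_zx\rangle$. Since $h/z\ge1/2$ for $z\ge2$, only $z\le2$ matters when checking margins.

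(i) Let
$$\Sigma=\sum_jj^{-\alpha}\psi_j\otimes\psi_j,\qquad \beta=\frac14\sum_j\sigma_jj^{-\alpha\mu}\psi_j,$$
where $\sigma_j\in\{0,1\}$ and $\sigma_1=1$. The envelope is the closed span of the $\psi_j$ with $\sigma_j=1$. Conditions C1 and C2′ hold, and C3 holds because $\alpha\ge r$.

To check the margin, let $\theta_k$ be an eigenvalue nearest to $z$, and let $x_j,v_j$ denote coordinates. Then $\theta_k\ge2^{-\alpha}\min(z,1)$ and
$$\sum_j(\theta_j-\theta_k)^2x_j^2\le4h^2.$$
Hence $\sum_{j\ne k}x_j^2\le Ck^{2\alpha+2}h^2$. Since $|v_j|\le\theta_j/j$ and $|\theta_j-\theta_k|\ge\theta_j|j-k|/\max(j,k)$, we have
$$\frac{|v_j|}{|\theta_j-\theta_k|}\le\frac1j+\frac1{|j-k|}\qquad(j\ne k).$$
The Cauchy–Schwarz inequality now gives $|v_kx_k|\le|\langle v,x\rangle|+Ch\le Ch$. Either $x_k=0$ or $v_k=k^{-\alpha(1+\mu)}/4$. As $\alpha\mu\ge1$, in both cases $1\le Ck^{2\alpha(1+\mu)}h^2$. Thus $h\ge c\min(z,1)^{1+\mu}$, and all these distributions belong to $\mathcal P(\alpha,\mu)$.

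Given the times, a subject's data are centered Gaussian with covariance at least $(3/4)I$. For two such laws, the divergence is at most the squared Frobenius distance between the covariance matrices. Only the entries $\operatorname{cov}(Y_i,U_{ij})=v(T_{ij})$ vary with $\sigma$. The divergence for the whole sample therefore satisfies
$$\mathrm{KL}\le4nm\|v-v'\|^2.\tag{11}$$
Let $\sigma_j$ vary for $k<j\le2k$ and equal one elsewhere, where $k=\lceil(Cn)^{1/\{2\alpha(1+\mu)\}}\rceil$. For large $C$, (11) is at most $k/200$. On the packing,
$$\|(P-P')\Sigma^{1/2}\|_2^2\ge(k/8)(2k)^{-\alpha},$$
which proves (i).

(ii) In the same family, give the $\sigma_j$, $j\ge2$, independent fair Bernoulli priors. If $\|\check P-P\|<1/2$, rounding $\langle\psi_j,\check P\psi_j\rangle$ recovers every $\sigma_j$. For fixed $n$, (11) and Pinsker's inequality show that the best probability of recovering $\sigma_j$ tends to $1/2$ as $j\to\infty$. The prior average of $\Pr(\|\check P-P\|<1/2)$ is thus at most $1/2$ for every $n$. By dominated convergence, this probability cannot tend to one for every $\sigma$.

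(iii) It suffices to obtain each of the two terms separately. For the first, let $0<a\le1$ and $\psi_\vartheta=\psi_2\cos\vartheta+\psi_3\sin\vartheta$, and take
$$\Sigma=\psi_1\otimes\psi_1+\tfrac12(\psi_2\otimes\psi_2+\psi_3\otimes\psi_3),\qquad \beta=\tfrac14(\psi_1+a\psi_\vartheta).$$
Then $\mathcal E=\operatorname{span}(\psi_1,\psi_\vartheta)$. For $x=x_1\psi_1+x_2\psi_\vartheta$, we have $|x_1+ax_2/2|\le4h/g_1$. Any $z$ is at distance at least $1/4$ from either $1$ or $1/2$, so one of $|x_1|,|x_2|$ is at most $4h$. It follows that $h\ge ca$, and the margin is at least $\omega_n$ when $a=C\omega_n$.

Compare $\vartheta=0$ with $\vartheta=\min\{1,1/(a\sqrt n)\}$. Even if the curves are revealed, the divergence is at most $Cna^2\vartheta^2\le C$. The projections are at distance $\sqrt2\sin\vartheta$, which gives the first term.

For the second term, let $k=\lceil(nm)^{1/(2r+1)}\rceil$ and $\delta=c_1k^{-r-1/2}$, with $c_1$ small. For $\sigma_j\in\{-1,1\}$, put
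$$\phi_\sigma=(1-k\delta^2)^{1/2}\psi_1+\delta\sum_{k<j\le2k}\sigma_j\psi_j.$$
Take $X=X_0\phi_\sigma$, with $X_0$ standard normal, and $\beta=\phi_\sigma/2$. The $H^r$ norm of $\phi_\sigma$ is bounded, and so is its supremum norm because $r>1/2$. Also $h^2=(1-z)^2+g_1^2/4$. These distributions thus belong to $\mathcal Q(\omega_n)$.

If each subject's $X_0$ is revealed, the divergence is
$$nm\|\phi_\sigma-\phi_{\sigma'}\|^2\le4c_1^2k\le k/200.$$
On the packing, $\|P-P'\|_2^2\ge\|\phi_\sigma-\phi_{\sigma'}\|^2\ge c_1^2k^{-2r}/2$. This gives the second term. $\square$
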